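\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}

\title{Online Inner Product Matching in Sublinear Time\\
with Competitive Ratio 0.6, up to a Small Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online weighted bipartite matching with free disposal, $n$ items are known in advance and $m$ users arrive one at a time. When the weights are inner products of $d$-dimensional vectors, a user can be served without examining every item. To our knowledge, the only algorithms analyzed in this regime imitate greedy and have competitive ratio at most $1/2$. With unrestricted running time, the best known ratio is $0.6$.

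We close this gap. For every fixed $\epsilon>0$, vectors of norm at most one, and an oblivious adversary, we obtain expected value at least $0.6\cdot\opt-\epsilon\min\{n,m\}$ in expected time $\wt O_\epsilon(d\,n^{2/(2+\epsilon)})$ per arrival. The result comes from a reduction that works for any weight function. It turns an online rounding procedure with a per-vertex guarantee $\Gamma$ into a matching algorithm of ratio $\Gamma-\epsilon$ that sees the weights only through a few threshold searches. The constant $0.6$ comes from applying the reduction to the computer-assisted rounding theorem of Farhadi and Hajiaghayi. We also give a self-contained rounding rule with constant $0.52$. Under the Strong Exponential Time Hypothesis, and with polynomial preprocessing, the additive error cannot be removed at any constant ratio.
\end{abstract}

\section{Introduction}

A recommendation or advertising system must assign each arriving user to an item immediately. The standard model is edge-weighted online bipartite matching with free disposal \cite{fkm+09}: an item may receive many users, but only its heaviest edge counts. In such systems a weight is typically the inner product of two feature vectors in $\R^d$, so merely listing the weights of one user costs $nd$ time.

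Hu, Song, Tao, Xu, Yin and Zhuo \cite{hst+22} showed that this cost can be avoided. A greedy step is a maximum inner product search, and greedy tolerates approximate answers. Their algorithm runs in sublinear time, but it inherits the ratio $1/2$ of greedy.

Algorithms that read all the weights do considerably better. The current record is the ratio $0.6$ of Farhadi and Hajiaghayi \cite{fh26}. Their algorithm does not look for one best item. At each arrival it solves a game over all the items, with payoffs that depend on the whole history. As stated it takes exponential time, and it has an implementation in expected polynomial time. This leaves the following question.
\begin{center}
{\it Must an online matching algorithm accept a worse competitive ratio\\ in order to run in sublinear time?}
\end{center}

A natural plan is to keep a few edges per user and run a good algorithm on the resulting sparse graph. This plan cannot be analyzed by comparing optimal matchings. No one-pass algorithm with near-linear memory retains a better than $1-1/e$ approximation of the optimum \cite{k13}, and $0.6\,(1-1/e)<1/2$. We keep a few edges per user nevertheless, and pay for the missing edges in a different way.

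The contributions are as follows.
\begin{itemize}
\item We show that, with suitable prices on the items, it is enough to consider the $k$ items of largest margin at each arrival. An omitted item can cause trouble only when the prices of the $k$ chosen items rise substantially on average. A $1/k$ fraction of their total rise then pays for it.
\item We show that the prices can be computed from short histories. Each item is split into copies that take part in a bounded number of arrivals. Apart from searching, an arrival then costs time independent of $n$ and $m$.
\item We combine the reduction with a dynamic search structure. This gives sublinear time algorithms for inner product and distance weights at the best known ratio. We add a conditional lower bound, in response to a question of \cite{hst+22}.
\end{itemize}

\paragraph{Roadmap}
Section~\ref{sec:preli} defines rounding procedures and gives the two that we use. Section~\ref{sec:matching} proves the reduction. Section~\ref{sec:ds} describes the search structure. Section~\ref{sec:comb} derives the main results.

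\subsection{Our Results}

The input is fixed before the algorithm draws its coins. We work on a real RAM that can sample uniform and Gaussian variables. The accuracy $\epsilon$ is a fixed constant, and the algorithm may contain a finite table that depends only on $\epsilon$. The factor hidden in $O_\epsilon(\cdot)$ is very large, doubly exponential in a power of $1/\epsilon$. Negative inner products count as weight zero.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:ip}]
Suppose that all vectors have norm at most $1$. There is an online matching algorithm for inner product weights that takes expected time $\wt O_\epsilon(d\,n^{2/(2+\epsilon)})$ for each arrival and satisfies
\begin{align*}
\E[\alg]\ge 0.6\cdot\opt-\epsilon\min\{n,m\}.
\end{align*}
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:dist}]
Suppose that the weights are Euclidean distances and are at most $\poly(n)$ times the diameter of the item set. There is an algorithm that takes expected time $\wt O_\epsilon(d\,n^{1/(1+\epsilon)^2})$ for each arrival and satisfies $\E[\alg]\ge(0.6-\epsilon)\,\opt$.
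\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Assume the randomized Strong Exponential Time Hypothesis (SETH). Fix a positive competitive ratio and a polynomial bound on the preprocessing time. Then, for inner product weights, the exponent of $n$ in the time per arrival must tend to $1$ as the additive error $\epsilon$ tends to $0$.
\end{theorem}

For comparison, \cite{hst+22} obtain $\frac12\min\{(1-\epsilon)\opt,\opt-n\tau\}$ in sublinear time for inner products, where $\tau$ is a second accuracy parameter. For distances they obtain ratio $\frac12-\epsilon$ in time $\wt O_\epsilon(n+d)$.

Our use of the constant $0.6$ rests on one external result, Theorem~\ref{thm:fh}, whose proof is computer-assisted. If Theorem~\ref{thm:explicit} is used in its place, the first two theorems hold with $0.52$ and are proved in full here. We do not improve the best ratio for algorithms with unrestricted running time.

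\subsection{Related Work}

\paragraph{Online Weighted Bipartite Matching.}
The ratio $1-1/e$ is optimal without weights \cite{kvv90}, and it is approached with weights when capacities are large \cite{fkm+09}. For unit capacities, Fahrbach, Huang, Tao and Zadimoghaddam \cite{fhtz20} first exceeded $1/2$. Later work reached $0.519$ \cite{ghh+21}, $0.5368$ \cite{bc21}, about $0.556$ \cite{hpyz26}, and $0.6$ \cite{fh26}. We take three things from \cite{fh26}: the scan of Section~\ref{sec:scan}, the two inequalities of Definition~\ref{def:rounding}, and the idea of choosing each action by a zero-sum game. What we add is the restriction of the game to a short list, prices defined directly from expected gains, and the bound on histories.

\paragraph{Matching with Few Queries.}
Nisan \cite{n21} studies offline matching when a vertex can be asked for its best neighbor. Ahmadian, Cohen and Roghani \cite{acr26} study keeping a few edges per arrival in a stochastic model. Our arrivals are adversarial. Deleting a random set of weight classes to separate the remaining ones is a standard device, used for example by Gupta and Peng \cite{gp13}.

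\paragraph{Data Structures for Similarity Search.}
Our search structure is the random projection method for furthest neighbors \cite{i03,psss15}, applied after the transformation of Neyshabur and Srebro \cite{ns15}. Our lower bound is a short deduction from a theorem of Rubinstein \cite{r18}.

\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:rounding} states what we need from a rounding procedure. Section~\ref{sec:scan} describes a family of such procedures.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and we assume $n\ge2$. The notation $\wt O$ hides powers of $\log n$. The \emph{value} $R_i$ of an offline vertex $i$ is the largest weight it has received so far, or $0$ if it has received none.

\subsection{Online Rounding}\label{sec:rounding}

\begin{definition}[Rounding procedure]\label{def:rounding}
A rounding procedure is a randomized online algorithm. In each round it receives a vector $x\ge0$ with $\sum_ix_i\le1$ and weights $\omega_i\ge0$. It selects at most one vertex $i$, which must have $x_i>0$, and sets $R_i\gets\max\{R_i,\omega_i\}$. For a fixed sequence of rounds, the \emph{gain} $g_i$ in a round is the expected increase of $R_i$ in that round.

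The procedure has \emph{ratio} $\Gamma$ if the following holds for every fixed finite sequence and every vertex $i$. There are numbers $\Phi_0=0,\Phi_1,\Phi_2,\dots$ such that, in every round $s$,
\begin{align}
g_i+x_i\Phi_{s-1}&\ge\Gamma x_i\omega_i, \label{eq:T1}\\
g_i+\Phi_{s-1}-(1-x_i)\Phi_s&\ge\Gamma x_i\omega_i. \label{eq:T2}
\end{align}
\end{definition}

For example, selecting $i$ with probability $x_i$, independently across rounds, has ratio $1/2$ with $\Phi=\E[R_i]/2$. Our reduction needs only the existence of the numbers $\Phi_s$. It never computes them.

\begin{definition}[Local procedure]\label{def:local}
Call an input $(k,Q,N)$-bounded if each $x$ has at most $k$ positive entries, all entries are multiples of $1/Q$, and each vertex has $x_i>0$ in at most $N$ rounds. A procedure is \emph{local} if, on such inputs, time $O_{k,Q,N}(1)$ suffices both to execute a round and to compute the gains of any proposed next round. Initialization may take constant time per vertex.
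\end{definition}

\subsection{Scan Rules}\label{sec:scan}

The following mechanism is the selection layer of \cite[Section 4]{fh26}. Add a dummy vertex whose weight is always $0$. Selecting it means selecting nobody. At the start, each vertex draws an independent uniform key in $[0,1]$. We also allow the key of the dummy to be fixed at $0$. The keys define an order $\prec$. A fixed partition of $[0,1]$ into finitely many intervals gives each key a \emph{class}.

In each round, a \emph{scan rule} chooses a probability vector $t$ on the support of $x$ together with the dummy. Put
\begin{align*}
p_i=\sum_{j\prec i}t_j,\qquad y_i=p_i+t_i .
\end{align*}
For each $i$ with $t_i>0$, the rule also chooses a \emph{control}. This is a continuous piecewise polynomial $Z_i$ on $[0,1]$ with $Z_i(0)=0$, $Z_i(1)=t_i$ and $0\le Z_i'\le y_i$. These choices depend only on the list of positive entries of $x$, and on the relative order and the classes of the corresponding vertices and the dummy.

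Each vertex stores a finitely supported distribution $\nu_i$, initially concentrated at $0$. Let $q=\nu_i([0,R_i))$ and $q'=\nu_i([0,R_i])$. A vertex with $t_i>0$ \emph{enters}, using a fresh coin, with probability
\begin{align*}
\frac{Z_i(q')-Z_i(q)}{y_i\,(q'-q)}.
\end{align*}
The entering vertex that is last in the order $\prec$ is selected. The first vertex with $t_i>0$ always enters. Each vertex with $t_i>0$ then updates $q=\nu_i([0,\ell))$, for every $\ell>0$, by
\begin{align}\label{eq:update}
q\gets\begin{cases}
(y_iq-Z_i(q))/p_i & \text{if the selected vertex precedes } i,\\
\big((1-y_i)q+\mathbf 1[\ell>\omega_i]\,Z_i(q)\big)/(1-p_i) & \text{otherwise.}
\end{cases}
\end{align}

The next lemma is due to \cite{fh26}. We reprove it because we allow $t$ to depend on the order.

\begin{lemma}\label{lem:scan}
Fix the input and the keys. Let $H_i$ record each past round whose selected vertex precedes $i$, together with that vertex. Then $\nu_i$ is the conditional distribution of $R_i$ given $H_i$. Given $H_i$, the first case of \eqref{eq:update} has probability $p_i$, and
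\begin{align*}
\Pr[\,i\text{ is selected and }R_i<\ell\mid H_i\,]=Z_i\big(\nu_i([0,\ell))\big),
\end{align*}
where $R_i$ and $\nu_i$ are taken before the round.
\end{lemma}

\begin{lemma}\label{lem:local}
Every scan rule is a local rounding procedure.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:scan}. In our terminology, the main technical result of \cite{fh26} reads as follows.

\begin{theorem}[Farhadi and Hajiaghayi \cite{fh26}, Section 3.3 and Theorems 6.1 and 7.2]\label{thm:fh}
There is a scan rule with ratio $0.6$.
\end{theorem}

In their notation, $x$ is the benchmark vector $p$, with the remaining mass on the dummy. Our $t$ is their selection vector $d$. It is obtained from $p$ by a fixed point argument and satisfies $d_i\le2.04\,p_i$. Inequalities \eqref{eq:T1} and \eqref{eq:T2} are their terminal and continuation tests, integrated over the weight levels, with $\Phi$ equal to their potential. We use this theorem as a black box. The following weaker one is proved by hand in Appendix~\ref{app:explicit}.

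\begin{theorem}\label{thm:explicit}
There is an explicit scan rule with ratio $0.52$.
\end{theorem}

\section{Online Weighted Bipartite Matching With Few Searches}\label{sec:matching}

Section~\ref{sec:problem} states the reduction. Sections~\ref{sec:prices} and~\ref{sec:algorithm} give the algorithm, and Sections~\ref{sec:one} and~\ref{sec:total} analyze it.

\subsection{Our Online Matching Problem}\label{sec:problem}

\begin{definition}[Online matching]
Let $w$ be a nonnegative weight function. The operation \textsc{Init} receives offline points $u_1,\dots,u_n$. Each of $m$ calls \textsc{Update}$(v)$ assigns $v$ to at most one offline point. The number $m$ is not known in advance. We let $\alg$ be the sum over $i$ of the largest $w(u_i,v)$ among the points $v$ assigned to $u_i$. We let $\opt=\opt(w)$ be the maximum weight of a matching.
\end{definition}

Fix $\eta\in(0,1)$ and let $k=\lceil1/\eta\rceil$. We model approximate search by a second weight function $w^-$ with $0\le w^-\le w$.

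\begin{definition}[Search structure]\label{def:search}
A search structure for $(w,w^-)$ with threshold $\theta>0$ maintains $k$ disjoint subsets of $[n]$ under insertions and deletions. For one of these sets $X$, the operation \textsc{Search}$(X,v)$ returns at most $k$ indices $i\in X$, each with $w(u_i,v)\ge\theta$.

All coins are drawn at initialization. For each pair $(i,v)$ with $w^-(u_i,v)\ge\theta$, there is an event that depends only on these coins and has probability at least $1-\eta$. On this event we call the pair \emph{visible} at $\theta$. If $(i,v)$ is visible and $i\in X$, then \textsc{Search}$(X,v)$ either returns $i$ or returns $k$ indices.
\end{definition}

\begin{theorem}[Reduction]\label{thm:reduction}
Suppose that a rounding procedure has ratio $\Gamma\in(0,1]$, and let $0<\eta<\Gamma/8$. Suppose that $w^-\le\theta_{\max}$, and let $0<\theta_{\min}\le\theta_{\max}$. Assume that we have a search structure for each threshold
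\begin{align*}
\theta_c=(1+\eta)^c\,\theta_{\min},\qquad 0\le c<L:=1+\lfloor\log_{1+\eta}(\theta_{\max}/\theta_{\min})\rfloor .
\end{align*}
Then there is an online matching algorithm that accesses the weights only through these structures, and that satisfies
\begin{align*}
\E[\alg]\ge(\Gamma-8\eta)\big(\opt(w^-)-\theta_{\min}\min\{n,m\}\big).
\end{align*}
\textsc{Init} makes at most $nL$ insertions. Each \textsc{Update} makes at most $kL$ searches and at most $2kL$ insertions and deletions. If the procedure is local, the remaining work is $O_\eta(nL)$ in \textsc{Init} and $O_\eta(L)$ in each \textsc{Update}.
\end{theorem}

\subsection{Copies and Prices}\label{sec:prices}

\paragraph{Copies.}
Split the thresholds into consecutive groups of size $h=\lceil\log_{1+\eta}(1/\eta)\rceil$. Choose a residue modulo $k$ uniformly at random, and discard all groups whose number has that residue. A maximal run of remaining thresholds is a \emph{band}. This construction has three properties.
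\begin{itemize}
\item Each threshold is discarded with probability $1/k\le\eta$.
\item Two thresholds in one band differ by a factor of at most $\Lambda:=(1+\eta)^{kh}$.
\item Two thresholds in different bands differ by a factor of at least $1/\eta$.
\end{itemize}
Each offline point has one \emph{copy} for each band. The copies are the vertices of the rounding procedure. A copy $j$ is only offered weights that are thresholds of its band. Let $T_j$ be the largest of these thresholds.

\paragraph{Prices.}
Each copy has a price $P_j$, initially $0$. Consider a proposed next round with vector $x$ and weights $\omega$. Let $g_j(x)$ be the gain of $j$ when this round is appended to the rounds played so far. We stress that $g_j(x)$ is an expectation over \emph{all} coins of the rounding procedure, past ones included. Define
\begin{align}\label{eq:price}
P_j(x)=\min\Big\{\Gamma T_j,\ \frac{P_j+g_j(x)-\Gamma x_j\omega_j}{1-x_j}\Big\},
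\end{align}
with $P_j(x)=\Gamma T_j$ if $x_j=1$. If the round is played, $P_j(x)$ becomes the new price. A copy with $x_j=0$ keeps its price.

We call a copy \emph{eligible} at a threshold $\theta$ of its band if $P_j\le(\Gamma-\eta)\theta$. We only consider rounds in which each $j$ with $x_j>0$ is eligible at $\omega_j$.

\begin{lemma}\label{lem:price}
Every such round satisfies
\begin{align*}
g_j(x)\ge x_j(\Gamma\omega_j-P_j),\qquad P_j(x)\ge P_j,\qquad
g_j(x)\ge P_j(x)-P_j+x_j\big(\Gamma\omega_j-P_j(x)\big).
\end{align*}
\end{lemma}
\begin{proof}
We may assume $x_j>0$, so $P_j<\Gamma T_j$. A copy whose price reaches $\Gamma T_j$ is never eligible again. Hence every earlier price of $j$ was given by the second term of \eqref{eq:price}.

Apply Definition~\ref{def:rounding} to the rounds played so far followed by the proposed round, which has some number $s$. The second term of \eqref{eq:price} solves \eqref{eq:T2} with equality, and it is increasing in $P_j$. Induction on the rounds therefore gives $P_j\ge\Phi_{s-1}$. Now \eqref{eq:T1} gives the first inequality.

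If $x_j<1$, substituting the first inequality into \eqref{eq:price} gives the second. The third is a rearrangement of $(1-x_j)P_j(x)\le P_j+g_j(x)-\Gamma x_j\omega_j$. If $x_j=1$, the second inequality is immediate and the third coincides with the first.
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

For each remaining threshold $\theta$, we store the copies that are eligible at $\theta$ in the search structure for $\theta$. Each copy is represented by the index of its offline point. Copy $j$ lies in the set
\begin{align*}
X_{\theta,b},\qquad b=\lfloor P_j/(\eta\theta)\rfloor\in\{0,\dots,k-1\}.
\end{align*}
Let $Q=\lceil2k/\eta^2\rceil$. Given a list $A$ of copies and their weights $\omega_j$, define
\begin{align*}
\mu_j(x)=\Gamma\omega_j-P_j(x)\quad(j\in A),\qquad \mu_0(x)=0,\qquad a(x)=\sum_{j\in A}x_j\mu_j(x).
\end{align*}
The \emph{game on $A$} is the following zero-sum game. The maximizer picks $x\ge0$ supported on $A$, with $\sum_jx_j\le1$ and all entries multiples of $1/Q$. The minimizer picks $j\in A\cup\{0\}$. The payoff is $a(x)-\mu_j(x)$.

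\begin{algorithm}[!ht]
\caption{Online matching with a short list}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Update}{$v$}
\State Call \textsc{Search}$(X_{\theta,b},v)$ for every remaining threshold $\theta$ and every $b$
\State If no copy is returned, leave $v$ unassigned and stop
\State For each returned copy $j$, let $\omega_j$ be the largest threshold that returned it
\State Let $A$ be the $k$ returned copies of largest margin $\Gamma\omega_j-P_j$ (all of them, if fewer)
\State Sample $x$ from an optimal mixed strategy of the maximizer in the game on $A$
\State Set $P_j\gets P_j(x)$ for $j\in A$, and update the sets $X_{\theta,b}$
\State Pass $(x,\omega)$ to the rounding procedure
\State If it selects a copy of $u_i$, assign $v$ to $u_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Prices and searches never use the outcomes of the rounding procedure. So the sequence of rounds, which we call the \emph{plan}, is independent of the coins of that procedure. Conditioned on the plan, the expected final value of a copy is the sum of its gains.

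\subsection{Analysis of One Arrival}\label{sec:one}

In this section we fix the bands, the coins of the search structures, and the plan before the arrival $v$. The only remaining randomness is the sample $x$.

\begin{lemma}\label{lem:one}
There is a number $\beta_v\ge0$ with the following two properties.
\begin{enumerate}
\item $\beta_v+\E\sum_j(P_j(x)-P_j)\le(1+3\eta)\,\E\sum_jg_j(x)$.
\item Suppose that $(i,v)$ is visible at a remaining threshold $\theta$. Let $j$ be the copy of $u_i$ in the band of $\theta$. Then $\beta_v+\E[P_j(x)]\ge(\Gamma-\eta)\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If no copy is returned, take $x=0$ and $\beta_v=0$. The copy in Part 2 is then not eligible at $\theta$, so both parts hold. From now on let $A\neq\emptyset$. Write
\begin{align*}
G=\E\sum_jg_j(x),\qquad D=\E\sum_j(P_j(x)-P_j),\qquad \bar a=\E[a(x)].
\end{align*}
Let $\omega^*=\max_{j\in A}\omega_j$ and $\xi=\eta^2\omega^*/2$.

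\emph{The value of the game.}
Let $\pi$ be a mixed strategy of the minimizer. Answer it with $x_j=\lfloor Q\pi_j\rfloor/Q$ for $j\in A$. Prices are nonnegative, so $\mu_j(x)\le\omega^*$. The expected payoff is
\begin{align*}
-\sum_{j\in A}(\pi_j-x_j)\mu_j(x)\ge-k\omega^*/Q\ge-\xi .
\end{align*}
By the minimax theorem, the strategy of the algorithm satisfies
\begin{align}\label{eq:game}
\bar a+\xi\ge0\qquad\text{and}\qquad \bar a+\xi\ge\Gamma\omega_j-\E[P_j(x)]\quad\text{for all }j\in A .
\end{align}
We define
\begin{align*}
\beta_v=\bar a+\xi+D/k .
\end{align*}
This is nonnegative, because $D\ge0$ by Lemma~\ref{lem:price}.

\emph{Proof of Part 1.}
Summing the third inequality of Lemma~\ref{lem:price} gives $G\ge\bar a+D$. Choose $j\in A$ with $\omega_j=\omega^*$. Then
\begin{align*}
G\ge\bar a+\E[P_j(x)]-P_j\ge\Gamma\omega^*-P_j-\xi\ge\eta\omega^*/2,
\end{align*}
where the first step holds because no price decreases, the second follows from \eqref{eq:game}, and the third follows from eligibility. Hence $\xi\le\eta G$, and $D\le G-\bar a\le G+\xi\le2G$. Therefore
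\begin{align*}
\beta_v+D\le G+\xi+D/k\le(1+3\eta)G .
\end{align*}

\emph{Proof of Part 2.}
If $|A|=k$, average the second inequality of \eqref{eq:game} over $A$. This gives
\begin{align}\label{eq:cutoff}
\beta_v\ge\frac1k\sum_{j'\in A}(\Gamma\omega_{j'}-P_{j'})\ge\tau,\qquad\text{where }\tau:=\min_{j'\in A}(\Gamma\omega_{j'}-P_{j'}).
\end{align}
Recall that $P_j(x)\ge P_j$. There are four cases.
\begin{itemize}
\item The copy $j$ is not eligible at $\theta$. Then $P_j>(\Gamma-\eta)\theta$.
\item The search at $\theta$ returns $j$, and $j\in A$. Then $\omega_j\ge\theta$, and \eqref{eq:game} gives the claim.
\item The search at $\theta$ returns $j$, and $j\notin A$. Then $|A|=k$ and $\tau\ge\Gamma\theta-P_j$, so \eqref{eq:cutoff} gives the claim.
\item The copy $j$ is eligible at $\theta$, but the search at $\theta$ does not return it. By visibility, that search returns $k$ other copies from the set that contains $j$. Each has weight at least $\theta$ and price at most $P_j+\eta\theta$. So $|A|=k$ and $\tau\ge(\Gamma-\eta)\theta-P_j$, and \eqref{eq:cutoff} gives the claim. \qedhere
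\end{itemize}
\end{proof}

\subsection{Competitive Ratio and Running Time}\label{sec:total}

Theorem~\ref{thm:reduction} follows from the next two lemmas.

\begin{lemma}
Algorithm~\ref{alg:main} satisfies the bound on $\E[\alg]$ in Theorem~\ref{thm:reduction}.
\end{lemma}
\begin{proof}
Fix an optimal matching for $w^-$. Remove its edges of weight below $\theta_{\min}$. For each other edge $e$, let $\theta(e)$ be the largest threshold that is at most $w^-(e)$. Let $M$ consist of the edges $e$ such that $\theta(e)$ remains and $e$ is visible at $\theta(e)$. The bands are independent of the search coins, so
\begin{align}\label{eq:M}
\E\sum_{e\in M}\theta(e)\ge\frac{(1-\eta)^2}{1+\eta}\big(\opt(w^-)-\theta_{\min}\min\{n,m\}\big).
\end{align}

Now condition on the bands and the search coins, which fixes $M$. Let $P_j^{\rm end}$ and $R_j^{\rm end}$ be the final price and value of copy $j$. We have
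\begin{align*}
(\Gamma-\eta)\sum_{e\in M}\theta(e)\le\E\Big[\sum_v\beta_v+\sum_jP_j^{\rm end}\Big]\le(1+3\eta)\,\E\sum_jR_j^{\rm end}.
\end{align*}
The first step uses Part 2 of Lemma~\ref{lem:one}, because $M$ is a matching, prices never decrease, and all terms are nonnegative. The second step sums Part 1 over the arrivals.

The nonzero values of the copies of one point $u_i$ lie in different bands. Their sum is therefore at most $1/(1-\eta)$ times their maximum. Every weight offered to a copy is at most the true weight of the edge. Hence $\alg\ge(1-\eta)\sum_jR_j^{\rm end}$. Combining these bounds with \eqref{eq:M} gives the factor
\begin{align*}
\frac{(1-\eta)^3(\Gamma-\eta)}{(1+\eta)(1+3\eta)}\ge(1-7\eta)(\Gamma-\eta)\ge\Gamma-8\eta .
\end{align*}
If the right side of \eqref{eq:M} is negative, the claimed bound is trivial.
\end{proof}

\begin{lemma}
Algorithm~\ref{alg:main} satisfies the bounds on operations and time in Theorem~\ref{thm:reduction}.
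\end{lemma}
\begin{proof}
There are at most $kL$ sets. Each offline point lies in at most one set per threshold, and an arrival changes at most $k$ prices. This bounds the number of operations.

Suppose that $x_j>0$ in a round that is played. By Lemma~\ref{lem:price} and eligibility,
\begin{align*}
g_j(x)\ge\frac{\eta\omega_j}{Q}\ge\frac{\eta T_j}{Q\Lambda}.
\end{align*}
For every plan, the gains of $j$ sum to the expected value of $j$, which is at most $T_j$. So $j$ takes part in at most $Q\Lambda/\eta$ rounds, however many users arrive. Thus the plan, extended by any proposed round, is $(k,Q,N)$-bounded with $N=\lceil Q\Lambda/\eta\rceil+1$.

The numbers $k,Q,N$ depend only on $\eta$. The game has $O_\eta(1)$ entries. For a local procedure, each entry can be computed in time $O_\eta(1)$. Solving the game and executing the round also take time $O_\eta(1)$. Finally, $A$ is found in time $O_\eta(L)$, by processing the at most $k^2L$ search results band by band.
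\end{proof}

\section{Dynamic Data Structure}\label{sec:ds}

The sets $X_{\theta,b}$ depend on the answers to earlier searches. We therefore give an analysis of random projections that holds for adaptively chosen sets.

\begin{theorem}\label{thm:search}
Let $0<r_1\le r_2$ and $\rho=(r_1/r_2)^2$. Suppose that points $u_i$ and $v$ can be mapped in time $O(d)$ to vectors $\hat u_i,\hat v\in\R^{O(d)}$ such that
\begin{align*}
w(u_i,v)\ge\theta\iff\|\hat u_i-\hat v\|_2\ge r_1,\qquad
w^-(u_i,v)\ge\theta\implies\|\hat u_i-\hat v\|_2\ge r_2 .
\end{align*}
Then there is a search structure with threshold $\theta$ and initialization time $\wt O_\eta(d\,n^{1+\rho})$. Each operation takes expected time $\wt O_\eta(d\,n^{\rho})$. The points $v$ must be independent of the coins of the structure, but the sets may depend on these coins arbitrarily.
\end{theorem}
\begin{proof}
Let $s=\sqrt{2\ln n}$. Draw $J=\lceil\sqrt{2\pi}\,(s+1)\,n^\rho\ln(1/\eta)\rceil$ independent standard Gaussian vectors. For each such vector $z$ and each set $X$, keep $X$ in a balanced search tree with keys $\langle z,\hat u_i\rangle$. An insertion or deletion changes $J$ trees.

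Say that $i$ \emph{passes} $z$ if $\langle z,\hat u_i-\hat v\rangle\ge sr_1$. For each $z$, \textsc{Search}$(X,v)$ lists the elements of $X$ that pass $z$, starting from the largest key. It computes their distances to $\hat v$ and keeps those at distance at least $r_1$. It stops as soon as it has kept $k$ distinct indices.

An index at distance less than $r_1$ passes $z$ with probability at most $e^{-s^2/2}=1/n$. So the expected number of such indices that pass $z$, counted over all of $[n]$, is at most $1$. This count does not depend on $X$. At most $k$ other indices are examined for each $z$. The expected time of a search is therefore $\wt O_\eta(dJ)$.

Suppose that $w^-(u_i,v)\ge\theta$. Call $(i,v)$ visible if $i$ passes some $z$. If $i\in X$ and the search does not stop early, it then returns $i$. A standard Gaussian exceeds $\lambda\ge0$ with probability at least $e^{-\lambda^2/2}/(\sqrt{2\pi}(\lambda+1))$. Taking $\lambda=s\sqrt\rho$ shows that $i$ passes each $z$ with probability at least $n^{-\rho}/(\sqrt{2\pi}(s+1))$. By the choice of $J$, the pair is visible with probability at least $1-\eta$.
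\end{proof}

\section{Combination}\label{sec:comb}

Sections~\ref{sec:ip} and~\ref{sec:dist} apply Theorem~\ref{thm:reduction} with the scan rules of Section~\ref{sec:scan}, which are local by Lemma~\ref{lem:local}. In both sections, $\Gamma=0.6$ if we use Theorem~\ref{thm:fh}, and $\Gamma=0.52$ if we use Theorem~\ref{thm:explicit}. Section~\ref{sec:lower} proves the lower bound.

\subsection{Online Matching Problem with Inner Product Weight}\label{sec:ip}

\begin{theorem}\label{thm:ip}
Fix $\epsilon\in(0,1)$. Let all points lie in the unit ball of $\R^d$, and let $w(u,v)=\langle u,v\rangle_+$. There is a data structure with the following operations.
\begin{itemize}
\item \textsc{Init}$(u_1,\dots,u_n)$ takes time and space $\wt O_\epsilon(d\,n^{1+2/(2+\epsilon)})$.
\item \textsc{Update}$(v)$ takes expected time $\wt O_\epsilon(d\,n^{2/(2+\epsilon)})$.
\end{itemize}
For every sequence of $m$ arrivals fixed in advance, $\E[\alg]\ge\Gamma\cdot\opt-\epsilon\min\{n,m\}$.
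\end{theorem}
\begin{proof}
Take $w^-=(w-\epsilon)_+$, $\theta_{\min}=\epsilon/3$, $\theta_{\max}=1$ and $\eta=\epsilon/40$. Then $L=O_\epsilon(1)$. Define
\begin{align*}
\hat u=\Big(u,\sqrt{1-\|u\|_2^2},\,0\Big),\qquad \hat v=-\Big(v,\,0,\sqrt{1-\|v\|_2^2}\Big),
\end{align*}
so that $\|\hat u-\hat v\|_2^2=2+2\langle u,v\rangle$. For a threshold $\theta\le1$, Theorem~\ref{thm:search} applies with $r_1^2=2+2\theta$ and $r_2^2=2+2\theta+2\epsilon$. Its exponent is
\begin{align*}
\rho=\frac{1+\theta}{1+\theta+\epsilon}\le\frac{2}{2+\epsilon}.
\end{align*}
Theorem~\ref{thm:reduction} now gives the running times.

Let $n'=\min\{n,m\}$. We have $\opt(w^-)\ge\opt-\epsilon n'$. Hence
\begin{align*}
\E[\alg]\ge\Big(\Gamma-\frac\epsilon5\Big)\Big(\opt-\frac43\epsilon n'\Big)\ge\Gamma\cdot\opt-\epsilon n',
\end{align*}
where the last step uses $\opt\le n'$ and $\Gamma\le0.6$.
\end{proof}

\subsection{Online Matching Problem with Distance Weight}\label{sec:dist}

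\begin{theorem}\label{thm:dist}
Fix $\epsilon\in(0,1)$, and let $w(u,v)=\|u-v\|_2$ on $\R^d$. Suppose that $\Delta:=\max_i\|u_i-u_1\|_2>0$, and that all weights are at most $W\Delta$ for a known $W\ge2$. There is a data structure with the following operations.
\begin{itemize}
\item \textsc{Init}$(u_1,\dots,u_n)$ takes time and space $\wt O_\epsilon(d\,n^{1+1/(1+\epsilon)^2}\log W)$.
\item \textsc{Update}$(v)$ takes expected time $\wt O_\epsilon(d\,n^{1/(1+\epsilon)^2}\log W)$.
\end{itemize}
For every sequence of arrivals fixed in advance, $\E[\alg]\ge(\Gamma-\epsilon)\,\opt$.
\end{theorem}
\begin{proof}
Take $w^-=w/(1+\epsilon)$, $\eta=\epsilon/30$, $\theta_{\min}=\eta\Delta/n$ and $\theta_{\max}=W\Delta$. Then $L=O_\epsilon(\log(nW))$. Theorem~\ref{thm:search} applies with $r_1=\theta$ and $r_2=(1+\epsilon)\theta$, which gives the running times.

If there is at least one arrival, then $\opt\ge\Delta/2$ by the triangle inequality. So $\theta_{\min}n\le2\eta\,\opt$, and
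\[
\E[\alg]\ge(\Gamma-8\eta)(1-\epsilon-2\eta)_+\,\opt\ge(\Gamma-0.6\epsilon-9.2\eta)\,\opt\ge(\Gamma-\epsilon)\,\opt .\qedhere
\]
\end{proof}

\subsection{A Lower Bound for Inner Product Weight}\label{sec:lower}

\begin{theorem}[Rubinstein \cite{r18}]\label{thm:rub}
Assume randomized SETH. For every $\delta'>0$ there is $\gamma>0$ such that no randomized algorithm solves the following problem in time $O(N^{2-\delta'})$. Given two sets of $N$ points in $\{0,1\}^{O(\log N)}$, approximate the smallest Hamming distance between the two sets within a factor $1+\gamma$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume randomized SETH. For all constants $\Gamma,\delta\in(0,1)$ and $C\ge1$, there is $\epsilon>0$ such that no algorithm for the problem of Theorem~\ref{thm:ip} has all three of the following properties.
\begin{itemize}
\item \textsc{Init} takes expected time $n^C\poly(d)$.
\item Each \textsc{Update} takes expected time $n^{1-\delta}\poly(d)$.
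\item On every input, $\E[\alg]\ge\Gamma\cdot\opt-\epsilon\min\{n,m\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\gamma$ from Theorem~\ref{thm:rub} with $\delta'=\delta/(4C)$. Let $\sigma=(\Gamma/4)^{1/\gamma}$ and $\epsilon=\Gamma\sigma/8$. Suppose that such an algorithm exists. Consider a closest pair instance $(B_1,B_2)$. Distance $0$ can be detected by sorting. For each of the $O(\log N)$ other possible distances $r$, proceed as follows.

Choose a random set of coordinates, including each one independently with probability $(1-\sigma^{1/r})/2$. Let $\chi(z)\in\{\pm1\}$ be the parity of $z$ on this set. Then $\E[\chi(z)\chi(z')]=\sigma^{\|z-z'\|_1/r}$. Concatenate $O(\epsilon^{-2}\log N)$ independent parities and normalize. By Hoeffding's inequality, with high probability this gives unit vectors whose inner products are all within $\epsilon$ of $\sigma^{\|z-z'\|_1/r}$.

Split $B_1$ into blocks of size $n=\lceil N^{1/(2C)}\rceil$, and run \textsc{Init} on each block. Give each point of $B_2$ to each block as its first arrival. Record the answer, and then undo the changes to memory.

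Suppose that the block contains a point within distance $r$ of the arrival. Then
\begin{align*}
\E[\alg]\ge\Gamma(\sigma-\epsilon)-\epsilon\ge3\Gamma\sigma/4 .
\end{align*}
A point at distance more than $(1+\gamma)r$ has weight at most $\sigma^{1+\gamma}+\epsilon=3\Gamma\sigma/8$. All weights are at most $1$. So the answer lies within distance $(1+\gamma)r$ with probability at least $3\Gamma\sigma/8$.

Repeat the construction a constant number of times, and output the closest pair recorded. This solves the closest pair problem with probability at least $0.9$. Up to logarithmic factors, the expected time is $Nn^{C-1}+N^2n^{-\delta}=O(N^{2-\delta/(2C)})$. This contradicts Theorem~\ref{thm:rub}.
\end{proof}

\section{Conclusion}

For inner product and distance weights, sublinear time per arrival is compatible with the best known competitive ratio, up to an arbitrarily small fixed error. The reduction does not depend on the value of $\Gamma$, so any better local rounding procedure gives a better sublinear time algorithm. We leave two questions open. Can the ratio $0.6$ be reached with polynomial dependence on $1/\epsilon$? Is there a local rounding procedure with ratio $1-1/e$?

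\appendix
\section*{Appendix}

\paragraph{Roadmap}
Appendix~\ref{app:scan} proves the two lemmas on scan rules. Appendix~\ref{app:explicit} constructs the rule with ratio $0.52$.

\section{Missing Proofs for Scan Rules}\label{app:scan}

\subsection{Proof of Lemma~\ref{lem:scan}}

\begin{proof}
We use induction on the rounds, for all vertices at once. Put $Z_i=0$ when $t_i=0$. Let $H_i^+$ consist of $H_i$ and the entry decisions of the predecessors of $i$ in the current round.

For $j\prec i$, the record $H_i$ determines $R_j$ and $\nu_j$. The entry decisions of the predecessors are thus functions of $H_i$ and fresh coins. So $R_i$ has distribution $\nu_i$ given $H_i^+$ as well. Write $q=\nu_i([0,\ell))$. If $t_i>0$, summing over the atoms of $\nu_i$ gives
\begin{align*}
\Pr[\,i\text{ enters},\ R_i<\ell\mid H_i^+]=Z_i(q)/y_i,\qquad \Pr[\,i\text{ enters}\mid H_i^+]=t_i/y_i .
\end{align*}
For $j\succ i$, the record $H_j^+$ determines $H_i^+$, $R_i$, and all entry decisions before $j$. Condition on $H_i^+$, $R_i$ and the decision of $i$. The probability that no later vertex enters is then
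\begin{align*}
\prod_{j\succ i,\ t_j>0}\frac{p_j}{y_j}=y_i .
\end{align*}
Given $H_i^+$, we obtain the following probabilities.
\begin{center}
\begin{tabular}{l|ccc}
the selected vertex & precedes $i$ & is $i$ & follows $i$\\ \hline
probability & $p_i$ & $t_i$ & $1-y_i$\\
probability jointly with $R_i<\ell$ & $y_iq-Z_i(q)$ & $Z_i(q)$ & $(1-y_i)q$
\end{tabular}
\end{center}
All entries depend only on $H_i$. After the round, the value of $i$ is below $\ell$ exactly when it was below $\ell$ before, and either $i$ was not selected or $\ell>\omega_i$.

By Bayes' rule, \eqref{eq:update} is the conditional distribution of the new value, given $H_i^+$ and the bit that says whether the selected vertex precedes $i$. The new record is a function of this information, and it determines both $H_i$ and that bit. So \eqref{eq:update} is also the conditional distribution given the new record. When $t_i=0$, both cases leave $q$ unchanged.
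\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
On a $(k,Q,N)$-bounded input, only finitely many lists, relative orders and class patterns can occur in a round. The rule is therefore given by a finite table. Each $\nu_i$ has at most $N+1$ atoms, and the distribution of the dummy stays concentrated at $0$. So a round can be executed in time $O_{k,Q,N}(1)$.

Each ordinary vertex $i$ stores the rounds in which $x_i>0$. By Lemma~\ref{lem:scan}, its gain in a proposed round is
\begin{align*}
g_i=\E\int_0^{\omega_i}Z_i\big(\nu_i([0,\ell))\big)\,d\ell .
\end{align*}
Given the keys, $\nu_i$ is determined by which case of \eqref{eq:update} occurred in each stored round. The two cases have conditional probabilities $p_i$ and $1-p_i$. The keys matter only through the relative order and the classes of at most $N(k+1)$ vertices. The probability of each such pattern is an explicit function of the class lengths. We compute $g_i$ exactly by enumerating these patterns and the at most $2^N$ sequences of cases.
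\end{proof}

\section{An Explicit Scan Rule}\label{app:explicit}

We prove Theorem~\ref{thm:explicit}. Throughout, $\Gamma=0.52$. The argument works for every fixed order in which the dummy comes first. We give the dummy key $0$ and condition on the other keys. Inequalities \eqref{eq:T1} and \eqref{eq:T2} are linear, so they are preserved when we average over the keys.

\subsection{The Rule}

Vertices at the two ends of the scan are at a disadvantage. We protect the first ones by giving mass to the dummy, and the last ones by giving them extra probability. Define
\begin{align*}
\Psi(S)=\int_0^S\big(0.48+0.11\min\{1,z/0.3\}\big)\,dz .
\end{align*}
For the ordinary vertices, choose $t$ so that the suffix sums $S_i=\sum_{j\succeq i}t_j$ satisfy
\begin{align*}
\Psi(S_i)=\Gamma\sum_{j\succeq i}x_j .
\end{align*}
The dummy receives the remaining probability. Since $\Psi(0.92)=0.5263>\Gamma$, it receives at least $0.08$.

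Fix an ordinary vertex with $x_i>0$ and drop the subscript. We have $p=1-S\ge0.08$ and $\Gamma x=\Psi(S)-\Psi(S-t)$. Hence
\begin{align}\label{eq:mass}
0.48\,t\le\Gamma x\le t\big(0.48+0.11\min\{1,S/0.3\}\big),\qquad\text{and so}\qquad 0.88x\le t\le1.09x .
\end{align}
The control is
\begin{align*}
Z(q)=tq+\kappa q(1-q),\qquad \kappa=\min\{t,p\}.
\end{align*}
Its derivative lies in $[t-\kappa,t+\kappa]\subseteq[0,y]$, as required. The dummy uses the same formula with $\kappa=0$.

\subsection{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}
Let $c=0.11$ and $F(q)=0.63q-cq^2$. This function is increasing on $[0,1]$, and $F(1)=\Gamma$. We use the potential
\begin{align*}
\Phi=\E\int_0^\infty\Big(\Gamma-F\big(\nu([0,\ell))\big)\Big)\,d\ell,
\end{align*}
which is initially $0$. A round with $x=0$ changes nothing. For a round with $x>0$, it suffices to prove \eqref{eq:T1} and \eqref{eq:T2} for each level $\ell$, conditioned on the record $H_i$.

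Let $q$ and $q^+$ be the values of $\nu([0,\ell))$ before and after the round. Write $\bar x=1-x$ and $\varphi=t/S\le1$. By Lemma~\ref{lem:scan}, with probability $p$ we have
\begin{align*}
q^+=q-\kappa q(1-q)/p .
\end{align*}
The other case has probability $S$ and depends on the level.

\emph{Levels $\ell>\omega$.}
There is no gain at such a level, and none is required. Inequality \eqref{eq:T1} holds because $F\le\Gamma$. For \eqref{eq:T2} we need $\bar x\,(\Gamma-\E F(q^+))\le\Gamma-F(q)$.

In the second case of \eqref{eq:update}, $q^+=q+\kappa q(1-q)/S$. So $\E q^+=q$. Since $\kappa\le p$ and $\kappa\le t\le S$,
\begin{align*}
F(q)-\E F(q^+)=c\,\kappa^2q^2(1-q)^2\Big(\frac1p+\frac1S\Big)\le2ct(1-q)\le0.24\,x(1-q).
\end{align*}
Moreover, $\Gamma-F(q)=(1-q)(\Gamma-cq)\ge0.41(1-q)$. Hence $\Gamma-\E F(q^+)\le(1+x)(\Gamma-F(q))$, which suffices.

\emph{Levels $\ell\le\omega$.}
The gain at such a level is $Z(q)$. Inequalities \eqref{eq:T1} and \eqref{eq:T2} become
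\begin{align}\label{eq:level}
Z(q)\ge xF(q)\qquad\text{and}\qquad Z(q)+\bar x\,\E F(q^+)\ge F(q).
\end{align}
In the second case of \eqref{eq:update}, $q^+=(1-\varphi)q$. Thus $q^+\le q$ in both cases, and the second inequality of \eqref{eq:level} implies the first.

We have $\E[q-q^+]=Z(q)$. Using $\kappa\le p$, we also have
\begin{align*}
\E(q-q^+)^2=\kappa^2q^2(1-q)^2/p+t\varphi q^2\le q^2\big(\kappa(1-q)+t\varphi\big).
\end{align*}
Let $B=1-0.63\bar x=0.37+0.63x$. Expanding the quadratic $F$ around $q$ gives
\begin{align*}
Z(q)+\bar x\,\E F(q^+)-F(q)\ge q\,f(q),
\end{align*}
where
\begin{align*}
f(q)=\big(t+\kappa(1-q)\big)(B+2c\bar xq)-x(0.63-cq)-c\bar xq\big(\kappa(1-q)+t\varphi\big).
\end{align*}
This is a polynomial of degree at most two, and the coefficient of $q^2$ is $-c\bar x\kappa\le0$. So it is enough to show that $f(0)\ge0$ and $f(1)\ge0$.

We have $f(0)=(t+\kappa)B-0.63x$. If $\kappa=t$, then \eqref{eq:mass} gives $(t+\kappa)B\ge2\cdot0.88\cdot0.37\,x\ge0.63x$. If $\kappa=p$, then
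\begin{align*}
f(0)\ge(0.88x+0.08)(0.37+0.63x)-0.63x=0.5544x^2-0.254x+0.0296 .
\end{align*}
This is positive, because $0.254^2<0.065<4\cdot0.5544\cdot0.0296$.

Finally, $f(1)=t\big(1-\bar x(0.41+0.11\varphi)\big)-\Gamma x$. By \eqref{eq:mass}, $x\ge\frac{0.48}{0.52}\varphi S$, so $0.41x\ge0.11\,\varphi S/0.3$. Therefore
\begin{align*}
1-\bar x(0.41+0.11\varphi)
&\ge0.48+0.11(1-\varphi)+0.41x\\
&\ge0.48+0.11\big(1-\varphi+\varphi S/0.3\big)\\
&\ge0.48+0.11\min\{1,S/0.3\}.
\end{align*}
The upper bound on $\Gamma x$ in \eqref{eq:mass} now gives $f(1)\ge0$.

Taking expectations and integrating over $\ell$ proves \eqref{eq:T1} and \eqref{eq:T2}.
\end{proof}

\end{document}
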